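# Learning Commission Avoidant Portfolio Ensembles: A Conditional Trichotomy in the Hold Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

A commission avoidant ensemble gives weight $\theta$ to its current portfolio and divides the rest among $d$ base algorithms. We study regret in log-wealth after proportional commissions, at rate $\gamma\le 1/2$, over $T\ge d$ days. Markets are adversarial, with each day's relative prices within a factor $\Gamma$ of one another. For $\theta\Gamma<1$ we give a deterministic quasi-polynomial-time learner with regret $O(d\log T+\theta\gamma\sqrt{dT\log T})$. We also prove lower bounds for black-box base algorithms when $\gamma>0$ and $\Gamma$ exceeds the cost factor of a round trip. They assume the conjectured hardness of sparse tensor PCA and noisy XOR. Under these conditions, the best exponent of $T$ attainable in subexponential time is $0$ for $\theta=0$, is $1/2$ for $0<\theta<1/\Gamma$, and is $1$ for $1/\Gamma<\theta<1$. Exponential time gives logarithmic regret in all three cases.

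## 1 Introduction

Online portfolio selection, as posed by Cover (1991), asks for a trading rule that nearly matches the best fixed rule in hindsight on every price sequence. Commissions ruin many otherwise successful rules, because these rules trade too much. Uziel and El-Yaniv (2016) proposed a remedy called CAPE. It mixes the recommendations of several commission-oblivious base algorithms with those of an extra expert, who recommends keeping the current portfolio. They state a logarithmic regret bound for an efficient algorithm that learns the mixture.

That bound concerns a surrogate. Commissions are represented by a penalty on the mixture weights, and the comparator's extra expert holds the *learner's* portfolio. A mixture that is really traded holds its own portfolio and pays its own commissions. Can an efficient learner match the wealth of the best such mixture?

We show that the answer depends on the weight $\theta$ of the extra expert, and on the largest ratio $\Gamma$ between two relative prices on one day.

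| Hold weight | Regret in time $d^{O(\log T)}\mathrm{poly}(n)$ | Conditional lower bound for subexponential time |
|---|---|---|
| $\theta=0$ | $O(d\log T)$ | |
| $0<\theta<1/\Gamma$ | $O(d\log T+\theta\gamma\sqrt{dT\log T})$ | $\sqrt T/\mathrm{poly}(d)$ |
| $1/\Gamma<\theta<1$ | | $T/\mathrm{poly}(d)$, with three stocks |

Here $n$ is the number of stocks. The upper bounds are unconditional. The lower bounds need a positive commission, daily moves that can exceed the cost of a round trip, and the two hypotheses of Section 5. They hold at horizons that are arbitrarily large polynomials in $d$. Both are purely computational, since exhaustive search always has logarithmic regret.

The threshold $\theta\Gamma=1$ has a simple meaning. A held position can multiply its portfolio weight by at most $\theta\Gamma$ per day. Below the threshold, an ensemble's portfolio can be simulated from a few samples of its mixture. Above it, the market can magnify the advice of a few base algorithms until it controls a constant share of the wealth.

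## 2 Online Portfolio Selection

There are $n$ stocks, $d\ge2$ base algorithms and $T\ge d$ days. We write $\Delta_n$ for the simplex, $e_i$ for its vertices and $\circ$ for the coordinatewise product.

On day $t$ the learner sees a matrix $P_t$, whose columns $P_{t,1},\dots,P_{t,d}\in\Delta_n$ are the recommendations. It chooses a portfolio and then sees the relative prices $x_t>0$. A portfolio $b_t$ drifts during the day to $\hat b_t=b_t\circ x_t/\langle b_t,x_t\rangle$.

The base algorithms are black boxes. Thus an *instance* is any sequence $(P_t,x_t)_{t\le T}$ with $\max_i x_{t,i}\le\Gamma\min_i x_{t,i}$, where $\Gamma>1$ is fixed. Rescaling $x_t$ multiplies all wealths by the same factor, so until Section 5 we take $x_t\in[1,\Gamma]^n$.

Fix a *hold weight* $\theta\in[0,1)$ and let $\rho=1-\theta$. The *commission avoidant ensemble* with mixture $w\in\Delta_d$ plays

$$b_1=P_1w,\qquad b_{t+1}=\theta\hat b_t+\rho P_{t+1}w.\tag{1}$$

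This is the CAPE allocation $(\rho w,\theta)$, applied to its own holdings.

### 2.1 Introducing Transaction Costs

Each dollar bought or sold costs $\gamma/2$, where $0\le\gamma\le1/2$. Commissions are paid out of the holdings. The initial dollar is invested free of charge. Put

$$Z=[1-\gamma/2,\,1+\gamma/2]^n,\qquad J=\frac{2+\gamma}{2-\gamma}.$$

Switching from one stock to another and back divides wealth by $J^2$.

A trade from dollar holdings $\hat h$ to $h\ge0$ is *affordable* if $\sum_i(h_i-\hat h_i)+\frac\gamma2\|h-\hat h\|_1\le0$. Equivalently,

$$\langle z,h\rangle\le\langle z,\hat h\rangle\quad\text{for all }z\in Z.\tag{2}$$

Sums of affordable trades are affordable. To play a portfolio is to buy its largest affordable multiple, so a sequence of portfolios earns

$$W=\langle b_T,x_T\rangle\prod_{t<T}\min_{z\in Z}\frac{\langle b_t,x_t\circ z\rangle}{\langle b_{t+1},z\rangle}.\tag{3}$$

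All our results concern this exact self-financing model. The cost formula of Uziel and El-Yaniv agrees with it to first order in $\gamma$. With $W(w)$ the wealth of (1), define

$$\mathbf{Regret}=\max_{w\in\Delta_d}\log W(w)-\log W(\text{learner}).$$

The learner knows $n,d,T,\theta,\gamma,\Gamma$. Running times count arithmetic operations. The constants $c,C$, and those hidden in $O(\cdot)$, may depend on $\theta$ and $\Gamma$.

**Lemma 1.**

(a) If the entries of $e$ sum to zero, $y\in[0,\Gamma]^n$ and $q\in\Delta_n$, then $\|e\circ y-\langle e,y\rangle q\|_1\le\Gamma\|e\|_1$.

(b) One day's drift satisfies $\|\hat b-\hat b'\|_1\le\Gamma\|b-b'\|_1$.

(c) Two portfolio sequences satisfy $|\log W-\log W'|\le4\Gamma\sum_t\|b_t-b'_t\|_1$.

*Proof.* For (a), let $A_\pm=\langle e^\pm,y\rangle$, so that $A_\pm\le\Gamma\|e\|_1/2$. The left side is at most $A_++A_-+|A_+-A_-|=2\max(A_+,A_-)$.

For (b), apply (a) with $e=b-b'$, $y=x/\langle b,x\rangle$ and $q=\hat b'$.

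For (c), the logarithms of the numerators and denominators in (3) are Lipschitz in $\ell_1$, with constants $5\Gamma/3$ and $5/3$ respectively. ∎

Without a time limit, logarithmic regret follows from a standard covering argument.

**Proposition 1.** For every $\theta$, regret $O(d\log T)$ is attainable in time $T^{O(d)}\mathrm{poly}(n)$.

*Proof.* By Lemma 1(b), $\|b_t(w)-b_t(w')\|_1\le T\Gamma^T\|w-w'\|_1$. At a cost of $O(1)$ in log-wealth, we may therefore assume that all $w_j\ge\Gamma^{-T}T^{-3}$.

Round each $\log w_j$ to a multiple of $T^{-3}$ and renormalize. The portfolio $b_t(w)$ is the normalized vector of commission-free holdings. These holdings are polynomials in $w$ of degree at most $T$ with nonnegative coefficients. The rounding thus moves $b_t$ by $O(T^{-2})$, which costs $O(1)$ by Lemma 1(c). There are $T^{O(d)}$ rounded mixtures. Divide the initial dollar equally among them. ∎

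## 3 Related Work and Contributions

For $\theta=\gamma=0$ the problem is Cover's. Kalai and Vempala (2002) solved it in polynomial time, and Akcoglu, Drineas and Kao (2002) extended their log-concave sampling method to other strategy classes. We use the following later result as a subroutine.

**Fact** (Jézéquel, Ostrovskii and Gaillard 2022, Theorem 1.1). Without commissions, a deterministic polynomial-time algorithm, VB-FTRL, has regret $O(d\log(T+d))$ against every constant rebalanced portfolio on $d$ assets, for arbitrary relative prices.

Blum and Kalai (1999) proved logarithmic regret with commissions for constant rebalanced portfolios. Proposition 1 follows their idea of dividing wealth among comparators. The efficient methods of Das, Johnson and Banerjee (2013) and of Uziel and El-Yaniv (2016) control penalized surrogates. When the base algorithms are single stocks, (1) is a Fixed Share update (Herbster and Warmuth 1998) with restart distribution $w$. Assos, Brahmbhatt and Hazan (2026) proved a conditional computational gap for a different problem, tracking recurring comparators in online convex optimization.

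We know of no published result that determines the regret attainable in subexponential time when both $\theta$ and $\gamma$ are positive. Theorems 1–3 determine its exponent for $\theta\ne1/\Gamma$, under the conditions stated in Section 5.

Several of our tools are borrowed:

- Shadow prices are classical (Jouini and Kallal 1995; Kallsen and Muhle-Karbe 2010).
- Lemma 4 solves an expected variational inequality in the sense of Zhang et al. (2025).
- Our sampler resembles the Bernoulli race of Dughmi et al. (2017), with a branching analysis like that of Anand and Jerrum (2022).
- Paying for a second-order regret term with curvature follows van Erven and Koolen (2016).
- Enforcing constraints through modified gradients follows Cutkosky and Orabona (2018).
- Deriving hardness of improper learning from random constraints follows Daniely, Linial and Shalev-Shwartz (2014).

The main new ingredients are the linear estimator of Lemma 3 and the two markets of Section 5.

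## 4 Learning Commission Avoidant Ensembles

Assume throughout this section that $\theta\Gamma<1$. Put $\alpha=\max\{\theta\Gamma,1/2\}$ and $m=\lceil\log T/\log(1/\alpha)\rceil$.

The portfolio $b_t$ is a nonlinear function of $w$. We will approximate it by an average of $d^{O(\log T)}$ linear functions. Each of these is individually accurate when the ensemble's recent returns are close to the learner's.

The following two procedures toss coins and read labels $j\in[d]$ from a tape.

- **Open**$(t)$: If $t=1$, or otherwise with probability $\rho$, read the next label $j$ and return $P_{t,j}$. In the remaining case return Close$(t-1)$.
- **Close**$(t)$: Draw $q=$ Open$(t)$ and accept it with probability $\langle q,x_t\rangle/\Gamma$. Repeat until a draw is accepted, and return $q\circ x_t/\langle q,x_t\rangle$.

**Lemma 2.** Suppose the labels are independent with distribution $w$. Then Open$(t)$ has mean $b_t$ and Close$(t)$ has mean $\hat b_t$. There is $k=O(\log T)$ such that any fixed list of at most $m$ calls invokes Open more than $k$ times with probability at most $1/T$.

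*Proof.* Each draw is accepted with probability at least $1/\Gamma$, whatever its value. Implement acceptance with independent uniform variables. The number of draws in Close is then at most a geometric variable of mean $\Gamma$ that is independent of the draws. So the invocations of Open are dominated by a branching process with offspring generating function

$$\varphi(y)=\rho+\frac{\theta y}{\Gamma-(\Gamma-1)y}.$$

We have $\varphi(1)=1$ and $\varphi'(1)=\theta\Gamma<1$. Choose $K\in(1,\Gamma/(\Gamma-1))$ with $\varphi(K)<K$, and set $\beta=K/\varphi(K)>1$.

Let $S$ count the invocations of Open generated by one call, including the call itself if it is to Open. Induction on $t$ gives $\mathbb E\beta^S\le\beta\varphi(K)=K$ for Open. For Close it gives $\mathbb E\beta^S\le K'$, where $K'=K/(\Gamma-(\Gamma-1)K)\ge K$. Hence $m$ calls exceed $k$ invocations with probability at most $(K')^m\beta^{-k}$, which gives the tail bound.

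The means also follow by induction. If $\mathbb Eq=b_t$, the accepted output has mean $\mathbb E[q\circ x_t]/\mathbb E\langle q,x_t\rangle=\hat b_t$. By (1), Open$(t+1)$ then has mean $b_{t+1}$. ∎

These samples are too noisy for logarithmic regret. The next lemma uses them only to correct the errors of a forecast $\ell_s$ of the ensemble's return.

**Lemma 3.** Let $\ell_1,\dots,\ell_{t-1}\in[1,\Gamma]$. For each tape $I\in[d]^{2k}$ there are a matrix $B_{t,I}$, whose columns sum to one, and a function $\kappa_{t,I}:Z\to[2/3,4/3]$. Both can be evaluated at the start of day $t$ in time $4^k\mathrm{poly}(n,T)$. For every $w\in\Delta_d$, with $\delta_s=\langle b_s,x_s\rangle/\ell_s-1$, the following hold.

(a) For every $I$,
$$\|B_{t,I}w-b_t\|_1\le\frac2T+2\theta\sum_{s<t}\alpha^{t-1-s}|\delta_s|.$$
In particular, $\|B_{t,I}w\|_1\le C$.

(b) For every $z\in Z$,
$$\Big\|\mathbb E_{I\sim w^{\otimes2k}}\big[\kappa_{t,I}(z)B_{t,I}w\big]-\frac{b_t}{\langle b_t,z\rangle}\Big\|_1\le\frac CT.$$

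*Proof.* Let $t_0=\max\{1,t-m\}$ and $y_s=x_s/\ell_s$. Given any portfolios $q_{t_0},\dots,q_{t-1}$, define $a_{t_0}=P_{t_0}w$ and

$$a_{s+1}=\theta\big[a_s\circ y_s+(1-\langle a_s,y_s\rangle)q_s\big]+\rho P_{s+1}w.\tag{4}$$

The entries of $a_s$ sum to one. The vector $a_t$ is affine in each $q_s$ separately. It is also affine in $w$, and hence linear on $\Delta_d$.

The true portfolios satisfy (4) with $q_s=\hat b_s$. Therefore the errors $\varepsilon_s=a_s-b_s$ satisfy

$$\varepsilon_{s+1}=\theta\big[\varepsilon_s\circ y_s-\langle\varepsilon_s,y_s\rangle q_s\big]-\theta\delta_s(q_s-\hat b_s).$$

Lemma 1(a) gives

$$\|\varepsilon_{s+1}\|_1\le\alpha\|\varepsilon_s\|_1+\theta|\delta_s|\,\|q_s-\hat b_s\|_1.\tag{5}$$

The initial error is zero if $t_0=1$ and at most $2$ otherwise. Since $\alpha^m\le1/T$, the vector $a_t$ obeys the bound in (a) for *every* choice of the $q_s$.

Use the first half of $I$ to draw $q_s=$ Close$(s)$ for $t_0\le s<t$. Use the second half for $m$ draws $q'_1,\dots,q'_m$ of Open$(t)$. If a half would invoke Open more than $k$ times, replace all its outputs by the uniform portfolio. Define

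$$B_{t,I}w=\mathbb E_{\rm coins}\,a_t,\qquad\kappa_{t,I}(z)=\mathbb E_{\rm coins}\sum_{i=0}^m\prod_{l=1}^i\langle q'_l,\mathbf 1-z\rangle.$$

Each half tosses at most $2k$ coins, so these expectations can be computed by enumeration. Part (a) follows by averaging. The range of $\kappa$ follows from $\|\mathbf 1-z\|_\infty\le1/4$.

For (b), all quantities are bounded, so by Lemma 2 removing the cutoffs changes expectations by $O(1/T)$. Without cutoffs the draws are independent. The mean of $a_t$ is then its value at $q_s=\hat b_s$, which by (5) is within $2/T$ of $b_t$. The mean of $\kappa$ is $\sum_{i\le m}\langle b_t,\mathbf 1-z\rangle^i=1/\langle b_t,z\rangle+O(1/T)$. The two halves are independent, so the means multiply. ∎

Next we convert a rule for trading at frictionless prices into an affordable trade.

**Lemma 4.** Let $v:Z\to\Delta_n$ be any map, let $\hat h\ne0$ be the current holdings, and put $D(z)=v(z)\langle z,\hat h\rangle/\langle z,v(z)\rangle$. With $4nT^2$ evaluations of $v$, one can find a distribution $\mu$ on at most $4nT^2$ points of $Z$ such that $\mathbb E_\mu D(z)/(1+1/T)$ is affordable.

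*Proof.* Scale so that $\|\hat h\|_1=1$. Run projected online gradient ascent on $Z$ for $M=4nT^2$ steps, with reward vector $D(z^i)-\hat h$ at the iterate $z^i$. Its reward $\langle z^i,D(z^i)-\hat h\rangle$ is always zero.

The reward vectors have norm at most $3$, and $Z$ has diameter at most $\sqrt n/2$. The standard bound (Zinkevich 2003) gives average regret at most $\frac32\sqrt{n/M}=3/(4T)$. For $\mu$ uniform on the iterates and every $z\in Z$, this says

$$\langle z,\mathbb E_\mu D-\hat h\rangle\le\frac3{4T}\le\frac{\langle z,\hat h\rangle}T.$$

Now apply (2). ∎

On day $t$ the learner will choose a map $v_t$ and a distribution $\mu_t$. Let $\mu_1$ and $\mu_{T+1}$ be the point mass at $\mathbf 1$. Write $\mathbb E_t$ for the average over independent $z\sim\mu_t$ and $z'\sim\mu_{t+1}$, and define

$$\lambda_t=\frac{\langle v_t(z),x_t\circ z'\rangle}{\langle v_t(z),z\rangle},\qquad\zeta_t=\frac{x_t\circ z'}{\lambda_t}-z.$$

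Then $\langle v_t(z),\zeta_t\rangle=0$ and $\|\zeta_t\|_\infty\le3\Gamma$. This feedback arrives one day late, so odd and even days use separate accounts.

**Algorithm 1** (parameter $\eta>0$). For each tape $I$ and each parity, keep a copy of VB-FTRL on $d$ assets and a virtual wealth $V_I$, initially $1$. On day $t$, use the accounts with the parity of $t$.

1. Compute $B_{t,I}$ and $\kappa_{t,I}$ with the forecasts $\ell_s=\mathbb E_{z\sim\mu_s}\langle v_s(z),x_s\rangle$.
2. Obtain a mixture $w_I$ from copy $I$, and set
$$f_t(z)=\sum_IV_I\,\kappa_{t,I}(z)\,B_{t,I}w_I,\qquad v_t(z)=\frac{f_t(z)^+}{\|f_t(z)^+\|_1}.$$
3. If $t=1$, buy $v_1(\mathbf 1)$. Otherwise find $\mu_t$ and trade as in Lemma 4.
4. When $\mu_{t+1}$ becomes available, form $\bar\zeta_t$ from $\zeta_t$ by replacing $\zeta_{t,i}$ with $\max\{\zeta_{t,i},0\}$ wherever $f_{t,i}(z)<0$. Set
$$r_t(I,w)=\mathbb E_t\big[\kappa_{t,I}(z)\langle B_{t,I}w,\bar\zeta_t\rangle\big].$$
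Give copy $I$ the relative prices $(1+\eta r_t(I,e_j))_{j\le d}$, and multiply $V_I$ by $1+\eta r_t(I,w_I)$.

By Lemma 3(a), $|r_t|\le C$. We take $\eta$ small enough that $\eta|r_t|\le1/2$. The virtual wealths then stay positive, so the entries of $f_t(z)$ have positive sum and $v_t$ is well defined.

### 4.1 Regret Analysis

**Theorem 1.** Let $\theta\Gamma<1$ and $0\le\gamma\le1/2$. For a suitable $\eta$, Algorithm 1 is deterministic, runs in time $d^{O(\log T)}\mathrm{poly}(n)$, and on every instance satisfies

$$\mathbf{Regret}=O\big(d\log T+\theta\gamma\sqrt{dT\log T}\big).$$

*Proof.* The running time follows from $k=O(\log T)$ and Lemmas 3 and 4. Fix a comparator $w$ with portfolios $b_t$, and put

$$G_t=\frac{\langle b_t,\zeta_t\rangle}{\langle b_t,z\rangle},\qquad\bar G_t=\frac{\langle b_t,\bar\zeta_t\rangle}{\langle b_t,z\rangle},\qquad Q=\sum_t\mathbb E_t\big[G_t^2+\bar G_t^2\big].$$

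Note that $-1<G_t\le\bar G_t\le4\Gamma$.

*Step 1: commissions.* Let $\hat h_t$ be the learner's holdings at the end of day $t$. Put $\Lambda_t=\mathbb E_{z'\sim\mu_{t+1}}\log\langle z',\hat h_t\rangle$ and $\Lambda_0=0$. Jensen's inequality, applied to the average in Lemma 4, gives

$$\Lambda_t\ge\Lambda_{t-1}+\mathbb E_t\log\lambda_t-1/T.$$

The learner's log-wealth is at least $\Lambda_T$. For the comparator, take logarithms in (3) and bound each minimum by an average:

$$\log W(w)\le\sum_t\mathbb E_t\log\frac{\langle b_t,x_t\circ z'\rangle}{\langle b_t,z\rangle}=\sum_t\mathbb E_t\log\big(\lambda_t(1+G_t)\big).$$

On $(-1,4\Gamma]$ we have $\log(1+g)\le g-2cg^2$ for some $c>0$. Thus $\log(1+G_t)$ is at most both $\bar G_t-2cG_t^2$ and $\bar G_t-2c\bar G_t^2$. Averaging the two bounds gives

$$\log W(w)-\Lambda_T\le1+\sum_t\mathbb E_t\bar G_t-cQ.\tag{6}$$

*Step 2: the accounts.* The positive part of $f_t(z)$ is orthogonal to $\bar\zeta_t$. Also, $\bar\zeta_t$ is nonnegative wherever $f_t(z)$ is negative. Hence

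$$\sum_IV_I\,r_t(I,w_I)=\mathbb E_t\langle f_t(z),\bar\zeta_t\rangle\le0.$$

The total virtual wealth of each parity never increases, so every $V_I\le d^{2k}$. Apply the VB-FTRL bound to both parities. For every $I$ this gives $\sum_t\log(1+\eta r_t(I,w))\le R$, where $R=O(d\log T)$. Since $\log(1+g)\ge g-g^2$ for $|g|\le1/2$,

$$\sum_tr_t(I,w)\le\frac R\eta+\eta\sum_tr_t(I,w)^2.\tag{7}$$

*Step 3: the second-order term.* The ratio $\langle b_t,x_t\rangle/\langle v_t(z),x_t\rangle$ is within a factor $J^2=1+O(\gamma)$ of $1+G_t$. So $|\langle b_t-v_t(z),x_t\rangle|\le C(|G_t|+\gamma)$, and averaging gives

$$|\delta_t|\le C(\mathbb E_t|G_t|+\gamma).$$

From the definition of $r_t$,

$$|r_t(I,w)|\le C\big(\mathbb E_t|\bar G_t|+\|B_{t,I}w-b_t\|_1\big).$$

Convolution with $(\alpha^i)_{i\ge0}$ has norm at most $1/(1-\alpha)$ on $\ell_2$. Lemma 3(a) therefore yields, for every $I$,

$$\sum_tr_t(I,w)^2\le C(1+Q+\theta^2\gamma^2T).\tag{8}$$

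*Step 4: averaging over tapes.* Keep the run of the algorithm fixed, and draw $I\sim w^{\otimes2k}$ for the analysis only. Lemma 3(b) gives $\mathbb E_Ir_t(I,w)=\mathbb E_t\bar G_t+O(1/T)$. Combining this with (6)–(8),

$$\log W(w)-\Lambda_T\le C+\frac R\eta+C\eta(1+Q+\theta^2\gamma^2T)-cQ.$$

For a small enough constant $\eta_0$ and any $\eta\le\eta_0$, the coefficient of $Q$ is nonpositive. Choose $\eta=\min\{\eta_0,\sqrt{R/(\theta^2\gamma^2T)}\}$, with $\eta=\eta_0$ when $\theta\gamma=0$. ∎

The hold weight can be learned as well. Suppose $\theta_0\Gamma<1$. The constants above can be chosen uniformly for $\theta\le\theta_0$. By Lemma 1(b), changing $\theta$ by $1/T$ in this range moves each $b_t$ by $O(1/T)$. Dividing the initial dollar over a grid of spacing $1/T$ therefore gives the bound of Theorem 1, at $\theta_0$, against all $\theta\le\theta_0$ and all $w$.

## 5 Computational Lower Bounds

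In this section $\theta\in(0,1)$, $\gamma\in(0,1/2]$ and $\Gamma>J^2$ are fixed rationals. Constants may also depend on $\gamma$ and on the integer $L$ below.

A learner is *subexponential* if it runs in time $\exp(d^{o(1)}\log^{O(1)}(nT))$. This includes quasi-polynomial time. A randomized learner *guarantees* a regret bound if, on every instance, the bound holds with probability at least $2/3$.

Call a testing problem of size $N$ *hard* if no randomized algorithm running in time $\exp(N^{o(1)})$ distinguishes its null and planted cases with advantage $1/2$ for all large $N$.

**Hypothesis A (sparse tensor PCA).** For infinitely many $L$, the following problem is hard. Let $N$ be a power of $4$. Let $u\in\{0,\pm1\}^N$ be uniform among the vectors with $\sqrt N$ nonzero entries. In the null case, $Y$ is an order-$L$ tensor with $N^L$ independent standard Gaussian entries. In the planted case, $N^{-1}u^{\otimes L}$ is added to it.

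**Hypothesis B (noisy XOR).** For every integer $p\ge1$ there is an $L$ for which the following problem is hard. The input consists of $N^p$ independent pairs $(E,y)$, with $E$ a uniform $L$-subset of $[N]$. In the null case, $y$ is an independent uniform sign. In the planted case, there is a uniform hidden $u\in\{\pm1\}^N$, and $y$ equals $\prod_{i\in E}u_i$, flipped with probability $1/4$.

Both hypotheses are unproved, and both are weak forms of standard conjectures. The signal in A is a factor $N$ below the known polynomial-time threshold; see Choo and d'Orsi (2021) for algorithms and low-degree evidence. Hypothesis B descends from Feige (2002) and Alekhnovich (2003); see Kothari et al. (2017) for sum-of-squares evidence.

### 5.1 Fair Markets

We specify a market by *quotes* $z_t\in\{1\pm\gamma/2\}^n$ and *shadow returns* $\tilde x_t$, and set

$$x_{t,i}=\tilde x_{t,i}\,z_{t,i}/z_{t+1,i}.$$

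A stock is *at the ask* if its quote is $1+\gamma/2$, and *at the bid* otherwise. Moving it from ask to bid contributes a factor $J$ to its relative price. The reverse move contributes $1/J$.

The *shadow weights* of a portfolio are $\tilde b_t=z_t\circ b_t/\langle z_t,b_t\rangle$. A random market is *fair* if $\tilde x_t$ has mean $\mathbf 1$ given the past, including $z_t$ and $P_t$. A strategy *respects the quotes* if it buys only stocks at the ask and sells only stocks at the bid.

**Lemma 5.** In a fair market, every learner has $\mathbb EW\le J$. In any market, a portfolio sequence that respects the quotes has $W\ge J^{-1}\prod_t\langle\tilde b_t,\tilde x_t\rangle$.

*Proof.* Consider the shadow value $\langle z_t,h_t\rangle$ of the holdings. During day $t$ it is multiplied by $\langle\tilde b_t,\tilde x_t\rangle$. By (2), trading cannot increase it, so in a fair market it is a supermartingale. A trade that respects the quotes and uses its whole budget leaves it unchanged. Converting between shadow value and wealth at the two ends costs at most a factor $J$. ∎

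Three observations will let us check the direction of trades. A stock whose weight does not increase is not bought. A stock that is not held is not sold. If only one stock's weight increases, that stock is not sold, since the budget is used fully.

Our markets consist of *blocks*. Shadow returns are $1$, and quotes stay fixed, unless stated otherwise. Stock $0$ plays a special role.

- A block starts with stock $0$ at the bid and all other stocks at the ask.
- It has $O(\log N)$ active days, after which stock $0$ is at the ask and all others are at the bid.
- It ends with $N$ days of rest, on which every base algorithm recommends $e_0$. All quotes are reversed during the last of these days.

Day 1 is a copy of this last day of rest. After the final block, all algorithms recommend $e_0$ and prices stay fixed.

The *ideal ensemble* follows (1), except that it plays $e_0$ on the last day of each rest. Its trades during rests respect the quotes, and it starts each block holding only stock $0$.

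On the last day of a rest, the real and ideal ensembles are within $2\theta^N$ in $\ell_1$. By Lemma 1(b), this distance grows by a factor of at most $\Gamma$ on a day when prices move, and it does not grow on other days. It is therefore always at most $\theta^N\mathrm{poly}(N)$. For $T=\mathrm{poly}(N)$, Lemma 1(c) shows that the two log-wealths differ by $o(1)$. We may thus analyze the ideal ensemble.

Both reductions run the learner and answer "planted" if its final wealth is at least $N$. The following lemma is immediate from Lemma 5 and Markov's inequality.

**Lemma 6.** Suppose the null case produces a fair market. Suppose that in the planted case, with probability $1-o(1)$, some ensemble has log-wealth at least $g(N)$, where $g(N)/\log N\to\infty$. Then a learner that guarantees regret $o(g(N))$ yields a test with advantage at least $2/3-o(1)$.

### 5.2 Any Positive Hold Weight

An ensemble's commissions depend on its mixture, and holding preserves a record of them. The next block combines these records into a bet whose size is essentially a pure power of a linear form in $w$.

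**Lemma 7.** Fix $L$. There is a smooth positive function $\psi$ on $[-1,1]$ with the following property. For any scores $s\in[-1,1]^d$, any sign $y$ and any sufficiently small $\epsilon$, there is a block on $L+2$ stocks in which every ideal ensemble respects the quotes and multiplies its shadow value by

$$1+\epsilon y\,\psi(\chi)\chi^L,\qquad\chi=\langle w,s\rangle.$$

The block is fair if $y$ is an independent uniform sign.

*Proof.* Let $a=\frac12(\theta/J)^L$ and $\phi_j=a(1+s_j)/2$. On day $l=1,\dots,L+1$ of the block, algorithm $j$ recommends $\phi_je_0+(1-\phi_j)e_l$. During that day, stock $l$ moves from ask to bid. During day $L+1$, stock $0$ also moves to the ask. All price ratios are at most $J^2$.

The mixture recommends the weight $\phi=a(1+\chi)/2$ on stock $0$. Before the trade on day $l$, that stock has weight at least $(\theta/J)^{l-1}\ge\phi$. So only the weight of stock $l$ increases, and the quotes are respected.

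Portfolio weights can be computed from commission-free holdings. On each of the days $1,\dots,L$, the total of these holdings is multiplied by

$$A=1+\rho(1-\phi)(J-1).$$

Since $\gamma>0$, this is a nonconstant affine function of $\chi$. The amount put into stock $l$ on day $l$ is $\rho(1-\phi)A^{l-1}$.

On day $L+2$ all algorithms recommend $e_0$, which again respects the quotes. After this trade, the commission-free holding of stock $l\ge1$ is $\rho(1-\phi)JA^{l-1}\theta^{L+2-l}$. All these stocks are at the bid. Their shadow weights are therefore $\psi(\chi)(A/\theta)^{l-1}$, where $\psi(\chi)$ is the shadow weight of stock $1$. The function $\psi$ is rational, positive and has no pole on $[-1,1]$.

The polynomials $(A/\theta)^{l-1}$ have degrees $0,\dots,L$ in $\chi$. Choose constants $k_l$ with

$$\sum_{l=1}^{L+1}k_l(A/\theta)^{l-1}=\chi^L.$$

On day $L+2$, give stock $l\ge1$ the shadow return $1+\epsilon yk_l$. For small $\epsilon$ the price ratio is at most $\Gamma$. Then begin the rest. ∎

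**Theorem 2.** Assume Hypothesis A, and let $0<\theta<1$, $0<\gamma\le1/2$ and $\Gamma>J^2$. For every $p$ there is an $n$ such that no subexponential learner guarantees regret at most $\sqrt T/d^4$ on all $n$-stock instances with $d$ large and $T\ge d^p$.

*Proof.* Take $L\ge\max\{7,p\}$ for which the problem in Hypothesis A is hard. Let $H$ be an $N\times N$ Hadamard matrix with rows $H_i$, and compute

$$Y'=(N^{-1/2}H)^{\otimes L}Y.$$

The transformation is orthogonal. Given $u$, the entries of $Y'$ are therefore independent Gaussians of variance one. Their means vanish in the null case. In the planted case, entry $\mathbf i=(i_1,\dots,i_L)$ has mean $\pi_{\mathbf i}/N$, where

$$\pi_{\mathbf i}=\prod_la_{i_l},\qquad a_i=\langle H_i,u\rangle/\sqrt N.$$

Use $d=2N$ base algorithms $(j,r)\in[N]\times\{\pm1\}$. For each $\mathbf i\in[N]^L$, draw fresh uniform signs $\sigma_1,\dots,\sigma_L$ and play the block of Lemma 7 with

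$$s_{(j,r)}=\frac rL\sum_l\sigma_lH_{i_l,j},\qquad y=\operatorname{sign}(Y'_{\mathbf i})\prod_l\sigma_l,\qquad\epsilon=N^{-2}.$$

This takes $T=1+N^L(N+L+2)$ days. The market is fair in the null case.

In the planted case, let $w$ be uniform on the $\sqrt N$ algorithms $(j,u_j)$ with $u_j\ne0$. In block $\mathbf i$ it has $\chi=\frac1L\sum_l\sigma_la_{i_l}$. Orthogonality gives $\sum_ia_i^2=\sqrt N$, so $\sum_{\mathbf i}\pi_{\mathbf i}^2=N^{L/2}$. By Hoeffding's inequality, with probability at least $1-2/N$,

$$\max_i|a_i|\le\bar a:=2N^{-1/4}\sqrt{\log N}.$$

Condition on such a $u$. The variables $X_{\mathbf i}=y\psi(\chi)\chi^L$ are then independent.

We have $\psi(\chi)=\psi(0)+O(\bar a)$ and $\mathbb E[\chi^L\prod_l\sigma_l]=L!\,L^{-L}\pi_{\mathbf i}$. Also, $\mathbb E\operatorname{sign}(Y'_{\mathbf i})=c_{\mathbf i}\pi_{\mathbf i}/N$ with $c_{\mathbf i}\in[1/2,1]$, because $|\pi_{\mathbf i}/N|\le1$. Hence

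$$\sum_{\mathbf i}\mathbb EX_{\mathbf i}\ge cN^{L/2-1}-O(N^{L-1}\bar a^{2L+1})=\Omega(N^{L/2-1}).$$

Moreover,

$$\sum_{\mathbf i}X_{\mathbf i}^2=O(N^L\bar a^{2L})=O(N^{L/2}\log^LN).$$

By Chebyshev's inequality, $\sum X_{\mathbf i}=\Omega(N^{L/2-1})$ with probability $1-o(1)$. In that event,

$$\log W(w)\ge\epsilon\sum X_{\mathbf i}-\epsilon^2\sum X_{\mathbf i}^2-O(1)=\Omega(N^{L/2-3}).$$

On the other hand, $\sqrt T/d^4=O(N^{L/2-7/2})$. Lemma 6 now contradicts Hypothesis A. ∎

### 5.3 Hold Weights Above the Threshold

**Theorem 3.** Assume Hypothesis B, and let $1/\Gamma<\theta<1$, $0<\gamma\le1/2$ and $\Gamma>J^2$. There is a constant $K=K(\theta,\Gamma)$ such that, for every $p$, no subexponential learner guarantees regret at most $T/d^K$ on all three-stock instances with $d$ large and $T\ge d^p$.

*Proof.* We may take $p$ to be a positive integer. Let $L$ be given by Hypothesis B, and let $M=N^p$. The stocks are $0,1,2$, and we call stocks $1$ and $2$ *the pair*. The $d=2N$ base algorithms are $(i,r)\in[N]\times\{\pm1\}$. For an assignment $u$, let $w^u$ be uniform on the algorithms $(i,u_i)$.

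We process the equations in order. For an equation $(E,y)$, repeat the following block until it succeeds. All weights below are those of the ideal ensemble $w^u$.

*Purchase.* Draw fresh uniform signs $(\sigma_i)_{i\in E}$. For $i\in E$, algorithm $(i,r)$ recommends stock $1$ if $r\sigma_i=1$, and stock $2$ otherwise. All other algorithms recommend stock $0$. Reverse all quotes during the day.

The ensemble buys total weight $\rho L/N$ in the pair, whatever $u$ is. The two stocks are held in the ratio $(1+\chi):(1-\chi)$, where

$$\chi=\frac1L\sum_{i\in E}\sigma_iu_i.$$

*Amplification.* On the following days all algorithms recommend $e_0$. Let $\nu$ and $\omega$ be the pair's weight and shadow weight after the day's trade. Neither depends on $u$ or $\sigma$, so the reduction can compute them. Put

$$\nu_*=\frac{\sqrt{\theta\Gamma}-1}{\Gamma-1}>0.$$

If $\nu<\nu_*$, toss a coin with heads probability $q=(1+\omega(\Gamma-1))/(1+\Gamma)$, and use these shadow returns:

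| | The pair | Stock $0$ |
|---|---|---|
| Heads | $\Gamma/((1+\Gamma)q)$ | $1/((1+\Gamma)q)$ |
| Tails | $1/((1+\Gamma)(1-q))$ | $\Gamma/((1+\Gamma)(1-q))$ |

Each stock has mean shadow return one, and the price ratio is $\Gamma$. The ensemble's shadow value is unchanged in both outcomes. On tails, the block fails and its rest begins. On heads, the pair's weight on the next day is

$$\frac{\theta\Gamma\nu}{1+(\Gamma-1)\nu}\ge\sqrt{\theta\Gamma}\,\nu.$$

Initially $\nu\ge\theta\rho/N$, so $O(\log N)$ consecutive heads bring $\nu$ to at least $\nu_*$. We call this success. Since $q\ge1/(1+\Gamma)$, success has probability at least $N^{-K_0}$, for an integer $K_0$ that depends only on $\theta$ and $\Gamma$. In particular, $K_0$ does not depend on $L$.

*Readout.* On the first day with $\nu\ge\nu_*$, toss no coin. Move stock $1$ to the ask and stock $0$ to the bid. Stock $1$ then has shadow weight $a=\omega(1+\chi)/2$. Here $\omega\ge\nu_*/J$ is the same in every successful block.

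On the next day all algorithms recommend $e_1$. Scale the holdings $\hat h$ to have shadow value one. The new holdings are proportional to $\theta\hat h+\rho\|\hat h\|_1e_1$. This vector has shadow value

$$\theta+\rho\big(a+J(1-a)\big)=1+\xi(1-a),\qquad\xi=\rho(J-1)>0.$$

The shadow weight of stock $1$ therefore becomes

$$F(\chi)=1-\frac{\theta(1-a)}{1+\xi(1-a)}=1-\frac\theta\xi+\frac{\theta/\xi}{A_0-A_1\chi},$$

where $A_1=\xi\omega/2$ and $A_0=1+\xi-A_1>A_1$.

During this day, give stock $1$ the shadow return $1+\epsilon y\prod_{i\in E}\sigma_i$, for a small constant $\epsilon>0$. Move stock $1$ to the bid and stock $0$ to the ask, and begin the rest. The price ratio is at most $J^2(1+\epsilon)$, which is at most $\Gamma$ for small $\epsilon$. By the observations after Lemma 5, every trade in the block respects the quotes.

*Analysis.* A failed block leaves the ensemble's shadow value unchanged. A successful block multiplies it by $1+\epsilon X$, where $X=yF(\chi)\prod_{i\in E}\sigma_i$ and $|X|\le1$. Success is independent of the signs $\sigma_i$. Averaging over these signs gives

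$$\mathbb EX=\tau\,y\prod_{i\in E}u_i,\qquad\tau=\mathbb E\Big[F(\chi)\prod_{i\in E}\sigma_iu_i\Big].$$

Expand $1/(A_0-A_1\chi)$ as a geometric series. Each power of $\chi$ has nonnegative correlation with $\prod_{i\in E}\sigma_iu_i$. Keeping only the $L$th power,

$$\tau\ge\frac\theta\xi\cdot\frac{A_1^L}{A_0^{L+1}}\cdot\frac{L!}{L^L}\ge\tau_0,$$

where $\tau_0>0$ does not depend on $N$. Take $\epsilon\le\tau_0/8$.

For large $N$ each block lasts at most $2N$ days, so the expected total duration is $O(MN^{K_0+1})$. Set $T=MN^{K_0+2}$, truncating the market if necessary. All equations are processed with probability $1-o(1)$.

In the null case the market is fair, because each $y$ is used only once. In the planted case, with probability $1-o(1)$, the sum of $y\prod_{i\in E}u_i$ over all equations is at least $M/3$. Given the equations and the amplification coins, the variables $X$ are independent. Their sum is therefore at least $\tau_0M/4$ with probability $1-o(1)$. Then

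$$\log W(w^u)\ge\epsilon\tau_0M/4-\epsilon^2M-O(1)=\Omega(M).$$

With $K=K_0+3$ we have $T/d^K\le M/N$. Lemma 6 now contradicts Hypothesis B. ∎

Let $e^*(\theta)$ be the infimum of all $e\ge0$ for which some subexponential learner guarantees regret $\mathrm{poly}(n,d)\,T^e$.

**Corollary 1.** Assume Hypotheses A and B, and let $0<\gamma\le1/2$ and $\Gamma>J^2$. Then

$$e^*(\theta)=\begin{cases}0,&\theta=0,\\ 1/2,&0<\theta<1/\Gamma,\\ 1,&1/\Gamma<\theta<1.\end{cases}$$

*Proof.* Theorem 1 gives the first two upper bounds. Holding a single stock has regret at most $T\log\Gamma$, which gives the third.

For the lower bounds, fix $a,\delta>0$ and take $p>(a+\max\{4,K\})/\delta$. Let $n$ be fixed, $d$ large and $T\ge d^p$. Then $(nd)^aT^{1/2-\delta}\le\sqrt T/d^4$ and $(nd)^aT^{1-\delta}\le T/d^K$. Apply Theorems 2 and 3. ∎

## 6 Concluding Remarks

Below the threshold $\theta\Gamma=1$, commissions alone and holding alone each permit logarithmic regret in quasi-polynomial time. Under the conditions of Corollary 1, combining them raises the best exponent to $1/2$, and crossing the threshold raises it to $1$. This gives a computational reason to cap the weight of the hold expert below $1/\Gamma$.

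These are worst-case results. Algorithm 1 is not practical as written, and the hard instances use specially designed base algorithms. We have not determined the exponent at $\theta\Gamma=1$. Our lower bounds also leave open the case $\Gamma\le J^2$, and the commission-free case above the threshold.

## References

- K. Akcoglu, P. Drineas and M.-Y. Kao. Fast universalization of investment strategies with provably good relative returns. arXiv:cs/0204019, 2002.
- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.
- A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
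- D. Choo and T. d'Orsi. The complexity of sparse tensor PCA. *NeurIPS*, 2021.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. *STOC*, 2014.
- P. Das, N. Johnson and A. Banerjee. Online lazy updates for portfolio selection with transaction costs. *AAAI*, 2013.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.
- U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
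- R. Jézéquel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
- E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *J. Economic Theory*, 1995.
- A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.
- J. Kallsen and J. Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. arXiv:1010.4989, 2010.
- P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- G. Uziel and R. El-Yaniv. Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788, 2016.
- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
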